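# Narrow multi-layer random features approximate the NNGP space at nearly optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takhanov (2024) proved that a function of unit norm in the reproducing kernel Hilbert space of the Neural Network Gaussian Process (NNGP) kernel is approximated by a sum of $T$ deep blocks of width $n$ with error $O(T^{-1/2}+n^{-1/2})$. We show that the second term can be made much smaller in the same architecture. It becomes $O(1/n)$ under the same hypotheses, $O(n^{-s/4})$ for activations with $s$ bounded derivatives, and $O(\exp(-cn^{1/5}))$ for the sigmoid, tanh, erf, cosine and Gaussian. For these five activations, error $\varepsilon$ is reached with $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ neurons instead of $O(\varepsilon^{-4})$. The hidden weights are random and independent of the target, and no constant depends on the input dimension. Two lower bounds, valid for unrestricted weights, show that this is nearly optimal: order $\varepsilon^{-2}$ neurons are necessary, and in general this count can be approached only by blocks of at least logarithmic width.

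## 1 Introduction

Wide neural networks are closely tied to kernel methods. With Gaussian weights, the output of a network converges, as its layers grow, to a Gaussian field whose covariance is the NNGP kernel (Neal, 1996). The reproducing kernel Hilbert space (RKHS) of this kernel is a natural class of targets for the architecture. How large must a finite network be to approximate its unit ball?

The main theorem of Takhanov (2024, Theorem 4) gives an answer for linear combinations of $T$ *blocks*. A block is a fully connected network with $L-1$ inner layers and one output neuron. Suppose that the activation $\sigma$ and its first four derivatives are bounded and continuous, and that the inner layers have width $n$. Then, for fixed $\sigma$ and $L$, every $f$ in the unit ball has an approximation $\tilde f$ with

$$\|f-\tilde f\|_{L_2(\mu)}\le \frac{\|\sigma\|_\infty}{\sqrt T}+O(n^{-1/2}).\tag{1}$$

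The first term is a sampling error. The second is the price of finite width, and it forces each of the $\varepsilon^{-2}$ blocks to have width $\varepsilon^{-2}$.

We show that almost all of this price can be avoided. The table lists sufficient orders of magnitude for error $\varepsilon$, with $\sigma$ and $L\ge2$ fixed.

| Activation | Block width | Neurons | Weights between hidden layers ($L\ge3$) |
|---|---|---|---|
| 4 derivatives, bound (1) | $\varepsilon^{-2}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ |
| 4 derivatives, Theorem 3 | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ |
| $s$ derivatives, Theorem 4 | $\varepsilon^{-4/s}$ | $\varepsilon^{-2-4/s}$ | $\varepsilon^{-2-8/s}$ |
| analytic, Corollary 1 | $\log^5\frac1\varepsilon$ | $\varepsilon^{-2}\log^5\frac1\varepsilon$ | $\varepsilon^{-2}\log^{10}\frac1\varepsilon$ |

The last row covers all five activations that Takhanov names as examples for the multi-layer case. Theorem 5 shows that no feed-forward network can do with $o(\varepsilon^{-2})$ neurons uniformly in the dimension. Theorem 6 shows that the finite-width term cannot be removed altogether.

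The proof of (1) compares two kernels and then takes square roots of their integral operators. We instead transfer the coefficient of the target from an infinite layer to a finite one by an isometry. When the number of neurons is Poisson distributed, the result depends smoothly on the inverse mean width. Mixing blocks of several widths then extrapolates to infinite width.

**Related work.** Dimension-free rates for one hidden layer go back to Barron (1993), and their random feature versions to Rahimi and Recht (2008). For fully connected random networks, Daniely et al. (2016) approximate the NNGP space at width of order $\varepsilon^{-4}$, up to logarithms. Guth et al. (2024) obtain rates that depend on the decay of the spectrum. Chen (2024) uses $O(\varepsilon^{-4})$ parameters for a different multi-layer function class. Finite-width corrections to the law of a random network are studied by Hanin (2024) and Favaro et al. (2023).

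Several of our tools are borrowed. Poisson sampling as a link between symmetric statistics and Wiener chaos is due to Dynkin and Mandelbaum (1983), and our isometry is of this type. Shallow networks of Poisson width appear in Parhi et al. (2024). The extrapolation is Richardson's; see Bach (2021) for uses in learning, and Low et al. (2019) for the idea of spacing the nodes to keep it well conditioned. Radial functions serve as hard targets in Eldan and Shamir (2016) and Safran et al. (2019). The rank estimate in our lower bounds is a version of Sylvester's catalecticant bound.

## 2 Preliminaries and notations

The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|X\|_b=(\mathbb E|X|^b)^{1/b}$. We write $G$ for a standard Gaussian vector that, given its dimension, is independent of everything else. The density of $\mathcal N(0,vI)$ is $\gamma_v$, and $(k)_i=k(k-1)\cdots(k-i+1)$. The symbol $\sum^{\ne}$ denotes a sum over ordered tuples of distinct indices.

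We use four standard facts. For the first two see Nualart (2006, Chapter 1), and for the third see Last and Penrose (2017, Chapter 4).

**(F1) Hermite expansion.** For $F\in L_2(\gamma_v)$,
$$\mathbb E|F(\sqrt vG)|^2=\sum_{k\ge0}\frac{v^k}{k!}\Big|\int F\,\nabla^k\gamma_v\Big|^2 .$$
If $F$ is smooth with derivatives of polynomial growth, the integral equals $(-1)^k\mathbb E\nabla^kF(\sqrt vG)$. In that form the identity also holds for $v=0$.

**(F2) Wiener chaos.** An isonormal process $X$ on a separable Hilbert space $H$ is a centered Gaussian family with $\mathbb EX(e)X(e')=\langle e,e'\rangle$. The chaos expansion is a unitary map $g\mapsto(g_k)_{k\ge0}$ from square integrable functions of $X$ to square summable sequences of symmetric tensors $g_k\in H^{\otimes k}$. If $g=F(X(e_1),\dots,X(e_m))$, where $F$ and all its derivatives are bounded, then
$$g_k=\frac1{\sqrt{k!}}\sum_{j_1,\dots,j_k}\mathbb E[\partial_{j_1}\cdots\partial_{j_k}F]\;e_{j_1}\otimes\dots\otimes e_{j_k}.$$

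Next, let $N\sim\mathrm{Poi}(1/\tau)$, and let $\theta_i,\theta_i'$ be i.i.d. and independent of $N$. For a function $Y\ge0$, put $Q=\tau\sum_{i\le N}Y(\theta_i)$.

**(F3) Mecke's formula.** For nonnegative or integrable $\Psi$,
$$\mathbb E\Big[\tau^k\sum\nolimits^{\ne}_{i_1,\dots,i_k\le N}\Psi(\theta_{i_1},\dots,\theta_{i_k},Q)\Big]=\mathbb E\,\Psi\Big(\theta_1',\dots,\theta_k',\,Q+\tau\sum_{i\le k}Y(\theta_i')\Big).$$

**(F4) Moments.** If $\mathbb EY^c\le K^c(c-1)!$ for $c=1,\dots,b$, then $\|Q\|_b\le K(1+b\tau)$. Indeed, the first $b$ cumulants $\tau^{c-1}\mathbb EY^c$ of $Q$ are at most those of a gamma variable of shape $1/\tau$ and scale $K\tau$. The $b$-th moment of that variable is $K^b\prod_{i<b}(1+i\tau)$.

The proofs of the theorems are in the Appendix.

## 3 Blocks and associated kernels

Fix $L\ge2$, the input dimension $n_0=d$, inner widths $n_1,\dots,n_{L-1}$, and $n_L=1$. A block is a function
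$$B(x)=\sigma(W^{(L)}\sigma(\cdots\sigma(W^{(1)}x)\cdots)),\qquad W^{(h)}\in\mathbb R^{n_h\times n_{h-1}}.$$
Our approximants, like those in (1), are sums $\sum_{i=1}^Tw_iB_i$.

The NNGP kernels are $\Sigma^{(0)}(x,x')=x^\top x'$ and $\Sigma^{(h)}(x,x')=\mathbb E\,\sigma(z(x))\sigma(z(x'))$, where $z$ is a centered Gaussian field with covariance $\Sigma^{(h-1)}$. Let $\mathcal H$ be the RKHS of $\Sigma^{(L)}$ on a Borel set $\Omega\subseteq\mathbb R^d$.

It is convenient to realize these kernels by features. Let $\Theta_1=\mathbb R^d$ with the standard Gaussian measure, and $z_1(x,\theta)=\theta^\top x$. Recursively, let $\Theta_{h+1}=\mathbb R^{\mathbb N}$ with the product Gaussian measure. An orthonormal basis of $L_2(\Theta_h)$ identifies a random $\theta\in\Theta_{h+1}$ with an isonormal process on $L_2(\Theta_h)$. Put
$$\phi_h=\sigma(z_h),\qquad z_{h+1}(x,\theta)=\theta(\phi_h(x,\cdot)).$$
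Then $\Sigma^{(h)}(x,x')=\mathbb E\,\phi_h(x,\theta)\phi_h(x',\theta)$. Hence every $f\in\mathcal H$ has a representation
$$f(x)=\mathbb E[g(\theta)\phi_L(x,\theta)],\qquad\|g\|_2=\|f\|_{\mathcal H}.\tag{2}$$

We also need blocks of random width. Given $\tau_1,\dots,\tau_{L-1}>0$, take independent $N_l\sim\mathrm{Poi}(1/\tau_l)$, and $N_L=1$. Given these widths, let $W^{(l+1)}\in\mathbb R^{N_{l+1}\times N_l}$ have independent $\mathcal N(0,\tau_l)$ entries. The part of the block that starts at layer $h$ is
$$F_h(y)=\sigma(W^{(L)}\sigma(\cdots W^{(h+1)}\sigma(y)\cdots)),\qquad y\in\mathbb R^{N_h},$$
with $F_L=\sigma$ and empty sums equal to zero. A *Poisson block* is $x\mapsto F_1(W^{(1)}x)$, where $W^{(1)}\in\mathbb R^{N_1\times d}$ is standard Gaussian.

## 4 Main results

For an integer $p\ge1$ and a constant $A\ge1$, consider the condition
$$\sigma\in C^{4p},\qquad\|\sigma\|_\infty\le A,\qquad\|\sigma^{(k)}\|_\infty\le A^kk!\quad(1\le k\le4p).\tag{3}$$
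The hypothesis on $\sigma$ in (1) says exactly that (3) holds with $p=1$ and some $A$. Our first result is that the upper part of a block inherits this smoothness, with bounds that do not grow with its widths.

**Definition 1.** A random function $F:\mathbb R^m\to\mathbb R$, where $m$ may also be random, is *$(p,M)$-regular* if it is bounded by a deterministic constant, each realization has bounded continuous derivatives up to order $4p$, and
$$\|2^{-j}\nabla^i\Delta^jF(\sqrt vG)\|_2\le M^{i+2j}\qquad\text{for all }v\ge0\text{ and }1\le i+2j\le4p.$$
The expectation in this norm is over both $F$ and $G$.

**Theorem 1.** *If (3) holds and $\tau_h,\dots,\tau_{L-1}\le\frac1{4p}$, then $F_h$ is $(p,\,4p(20A)^{L-h+1})$-regular.*

Now consider a single layer that feeds such a function. Let $U$ be a random element that determines an integer $m\ge0$, and let $\Theta$ be a probability space with separable $L_2(\Theta)$. Given $U$, take independently:

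- isonormal processes $X_1,\dots,X_m$ on $L_2(\Theta)$;
- a number $N\sim\mathrm{Poi}(1/\tau)$;
- i.i.d. points $\theta_i\in\Theta$ and i.i.d. standard Gaussian vectors $\xi_i\in\mathbb R^m$.

An infinite layer and a finite layer with feature $\phi\in L_2(\Theta)$ produce, respectively,
$$Z_0(\phi)=(X_1(\phi),\dots,X_m(\phi)),\qquad Z_\tau(\phi)=\sqrt\tau\sum_{i\le N}\phi(\theta_i)\xi_i .$$

**Theorem 2.** *For each $\tau>0$ there is a linear isometry $J_\tau$, from square integrable functions of $(U,X_1,\dots,X_m)$ to square integrable functions of $(U,N,(\xi_i,\theta_i)_{i\le N})$, with the following property. Let $F$ be determined by $U$ and $(p,M)$-regular with $M\ge4p$, and let $|\phi|\le A$ with $A\ge1$. Put $J_0g=g$ and*
$$u(\tau)=\mathbb E\big[(J_\tau g)\,F(Z_\tau(\phi))\big].$$
*Then, for distinct $t_0,\dots,t_{p-1}\in(0,\frac1{4p}]$ and $\beta_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}$,*
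$$\Big|u(0)-\sum_{j}\beta_ju(t_j)\Big|\le\|g\|_2\,(4A^4M^4)^p\,\frac{t_0\cdots t_{p-1}}{p!}.$$

No regularity is required of $g$, which is why the result applies to the whole RKHS. The map $J_\tau$ does not depend on $\phi$, so one coefficient serves all inputs. Applying the theorem to each layer, from the output downwards, gives the main result.

**Theorem 3.** *Assume (3), and let $C=(25A)^8$ and $0<\delta\le1$. For any $n_1,\dots,n_{L-1}$ there is a probability distribution on blocks with these widths that has the following property. For every $T$, every Borel probability measure $\mu$ on $\Omega$ and every $f\in\mathcal H$, independent samples $B_1,\dots,B_T$ satisfy*
$$\Big(\mathbb E\min_{w}\Big\|f-\sum_{i=1}^Tw_iB_i\Big\|^2_{L_2(\mu)}\Big)^{1/2}\le\|f\|_{\mathcal H}\left(\frac{(1+\delta)\|\sigma\|_\infty}{\sqrt T}+\sum_{h=1}^{L-1}\Big(\frac{C^{L-h}p^5}{\delta\,n_h}\Big)^p\right).\tag{4}$$
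*In particular, some sum of $T$ blocks attains this bound. If $p=1$, the factor $1+\delta$ may be omitted.*

**Remark 1.** With $p=\delta=1$, the hypotheses of (1) give
$$\|f-\tilde f\|_{L_2(\mu)}\le\|f\|_{\mathcal H}\Big(\frac{\|\sigma\|_\infty}{\sqrt T}+\sum_{h=1}^{L-1}\frac{C^{L-h}}{n_h}\Big).$$
The sampling term is unchanged and the exponent of the width is doubled. We need neither compactness of $\Omega$ nor full support of $\mu$. Both bounds are exponential in $L$, and ours has a larger base. Our sampling law is a mixture of Poisson blocks padded with zero weights, whereas (1) is proved with Gaussian blocks of one size.

**Corollary 1.** *Let $\sigma$ extend to a bounded holomorphic function on a strip $|\mathrm{Im}\,z|<r$. There is $C=C(\sigma)$ such that, for $0<\varepsilon<1$, error $\varepsilon\|f\|_{\mathcal H}$ is attained whenever*
$$T\ge16\|\sigma\|_\infty^2\,\varepsilon^{-2},\qquad n_h\ge(3C)^{L-h}\lceil\log_2(2/\varepsilon)\rceil^5 .$$

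Indeed, Cauchy's estimates give (3) for all $p$ with a single $A$. Take $\delta=1$ and $p=\lceil\log_2(2/\varepsilon)\rceil$. The first term in (4) is at most $\varepsilon/2$, and the sum is at most $(3^p-1)^{-1}\le2^{-p}\le\varepsilon/2$. Equivalently, the finite-width term is $O(\exp(-cn^{1/5}))$ for $n=\min_{1\le h<L}n_h$, with constants depending on $\sigma$ and $L$.

The same construction works for any integer degree of smoothness.

**Theorem 4.** *Let $s\ge1$ be an integer, and let $\sigma$ be bounded with $\sigma^{(s-1)}$ Lipschitz. Then the conclusion of Theorem 3 holds with the right side of (4) replaced by*
$$\|f\|_{\mathcal H}\Big(\frac{2\|\sigma\|_\infty}{\sqrt T}+C'\sum_{h=1}^{L-1}n_h^{-s/4}\Big),\qquad C'=C'(\sigma,s,L).$$

Thus two derivatives already give the rate in (1).

### 4.1 Lower bounds

The next two theorems put no restriction on the weights, which may depend on the target. Their domains are compact and their measures have full support, as required in Takhanov's theorem.

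**Theorem 5.** *Let $\sigma$ be bounded, continuous and nonconstant. There are $c,R>0$, depending only on $\sigma$ and $L$, such that the following holds for every $N$ and all sufficiently large $d$. There exist a compact $\Omega\subseteq\{|x|\le R\}$, a probability measure $\mu$ with support $\Omega$, and $f$ with $\|f\|_{\mathcal H}\le1$, such that*
$$\|f-H(Wx)\|_{L_2(\mu)}\ge cN^{-1/2}$$
*for every $W\in\mathbb R^{N\times d}$ and every continuous $H:\mathbb R^N\to\mathbb R$.*

This covers every feed-forward network with continuous activations and $N$ neurons in its first hidden layer. The neuron count in Corollary 1 is therefore optimal up to the factor $\log^5(1/\varepsilon)$. It also follows that a fully connected network with equal widths needs order $\varepsilon^{-4}$ weights between its first two hidden layers. Narrow blocks need only $O(\varepsilon^{-2}\log^{10}(1/\varepsilon))$ between all of them.

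**Theorem 6.** *There are constants $\lambda,\nu,c,R>0$ with the following property. Let $L=2$ and $\sigma(t)=\lambda t^4e^{-t^2/2}$. For every $n_1,T$ and all sufficiently large $d$, there exist $\Omega,\mu,f$ as in Theorem 5 such that every linear combination $\tilde f$ of $T$ blocks of width $n_1$ satisfies*
$$\|f-\tilde f\|_{L_2(\mu)}\ge c\,(900^{n_1}T)^{-1/(2+\nu)}.$$

**Remark 2.** This activation satisfies the hypothesis of Corollary 1. For it, a dimension-free guarantee with $T\le\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ forces $n_1\ge c'\log(1/\varepsilon)$. Likewise, a dimension-free bound $KT^{-1/2}+\rho(n_1)$ forces $\rho(n_1)\ge e^{-O(n_1)}$: take $T$ to be a large multiple of $900^{2n_1/\nu}$.

## 5 Conclusions

For the usual analytic activations, blocks of polylogarithmic width approximate the NNGP space of a deep network with a number of neurons that is optimal up to logarithms. In general, logarithmic width is necessary for this.

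We have not determined the best power of the logarithm, which lies between $1$ and $5$ for the analytic class. We also do not know whether the exponent $s/4$ is optimal. The constants were not optimized.

# Appendix

## A Proof of Theorem 1: derivatives of a block

Fix $1\le r\le4p$ and $v\ge0$. Feed $F_h$ with the random line $t\mapsto\sqrt vG+tG'$, where $G'$ is an independent copy of $G$. Let $z_{l,i}(t)$ be the preactivations and $\alpha_{l,i}=\sigma(z_{l,i})$ the activations of layer $l$. Write $[\,\cdot\,]_j$ for the $j$-th Taylor coefficient at $t=0$. Define
$$R_{h-1}=\sqrt r,\qquad R_l=\max_{1\le j\le r}\Big(r\tau_l\sum_{i\le N_l}[\alpha_{l,i}]_j^2\Big)^{1/(2j)}\quad(h\le l<L).$$

Condition on the layers below $l$, and put $R=R_{l-1}$. We may assume $R>0$, since otherwise all later coefficients of orders $1,\dots,r$ vanish. The functions $z_{l,i}$ are i.i.d. and independent of $N_l$. For $1\le j\le r$, the coefficient $[z_{l,i}]_j$ is centered Gaussian with variance at most $R^{2j}/r$. This includes the case $l=h$. Dropping the indices $l,i$, the chain rule reads
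$$[\alpha]_j=\sum_{k=1}^j\frac{\sigma^{(k)}(z(0))}{k!}\sum_{\substack{j_1+\dots+j_k=j\\ j_1,\dots,j_k\ge1}}[z]_{j_1}\cdots[z]_{j_k}.\tag{5}$$

Let $c\ge1$ be an integer with $cj\le2r$. For $k\le j$ we have $2ck/r\le4$, so
$$(2ck/r)^{k/2}\le\sqrt{c/r}\,\sqrt{2k}\,2^{k-1}\le\sqrt{c/r}\;3^k.$$
A standard Gaussian variable has $L_b$ norm at most $\sqrt b$. Hölder's inequality and (3) therefore give
$$\|[\alpha]_j\|_{2c}\le R^j\sum_{k=1}^j\binom{j-1}{k-1}A^k\Big(\frac{2ck}r\Big)^{k/2}\le\sqrt{c/r}\,(4AR)^j.\tag{6}$$

Thus $Y_{ij}=r[\alpha_{l,i}]_j^2/(4AR)^{2j}$ satisfies $\mathbb EY_{ij}^c\le c^c\le(2e)^c(c-1)!$ for $c\le b:=\lceil r/j\rceil$. For $l<L$ we have $b\tau_l\le1$, so (F4) gives $\|\tau_l\sum_iY_{ij}\|_b\le4e\le16$. Still conditionally,
$$\mathbb ER_l^{2r}\le(4AR)^{2r}\sum_{j=1}^r\mathbb E\Big(\tau_l\sum_iY_{ij}\Big)^{r/j}\le r(16AR)^{2r}\le(20AR)^{2r}.$$
Iterate this bound, and apply (6) to the output neuron with $c=1$ and $j=r$. Unconditionally,
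$$\|[\alpha_{L,1}]_r\|_2\le\big((20A)^{L-h+1}\sqrt r\big)^r.\tag{7}$$

Finally, let $r=i+2j$. As a function of $G'$, the coefficient $[\alpha_{L,1}]_r$ is the polynomial $P(G')=\langle\nabla^rF_h(\sqrt vG),G'^{\otimes r}\rangle/r!$. Gaussian moments give
$$\mathbb E_{G'}\nabla^iP=\frac{\nabla^i\Delta^jF_h(\sqrt vG)}{2^jj!}.$$
Keeping only the $i$-th term of (F1) for $P$, we obtain
$$\|2^{-j}\nabla^i\Delta^jF_h(\sqrt vG)\|_2\le j!\sqrt{i!}\;\|[\alpha_{L,1}]_r\|_2\le r^{r/2}\|[\alpha_{L,1}]_r\|_2.\tag{8}$$
Since $r\le4p$, inequalities (7) and (8) prove the theorem. ∎

## B Proof of Theorem 2: making one layer finite

**The isometry.** Given $U$, the processes $X_1,\dots,X_m$ form one isonormal process on $L_2(\Theta;\mathbb R^m)$. Let $g_k(\theta_1,\dots,\theta_k)\in(\mathbb R^m)^{\otimes k}$ be the chaos coefficients of $g$; they depend on $U$. Define the finite sum
$$J_\tau g=\sum_{k=0}^N\frac{\tau^{k/2}}{\sqrt{k!}}\sum\nolimits^{\ne}_{i_1,\dots,i_k\le N}\big\langle g_k(\theta_{i_1},\dots,\theta_{i_k}),\,\xi_{i_1}\otimes\dots\otimes\xi_{i_k}\big\rangle.$$
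By symmetry, the $k!$ orderings of one index set give equal terms. Different index sets give orthogonal terms, because the $\xi_i$ are independent and centered. Since $\mathbb E(N)_k=\tau^{-k}$, we get $\|J_\tau g\|_2^2=\sum_k\mathbb E|g_k|^2=\|g\|_2^2$.

**Reductions.** Each value $u(\tau)$ is a bounded linear functional of $g$. By density, assume that only finitely many $g_k$ are nonzero and that $g$ vanishes when $m$ exceeds some constant.

By Jensen's inequality, $F*\gamma_\eta$ is also $(p,M)$-regular. It converges boundedly to $F$ as $\eta\to0$, so it suffices to prove the estimate for $F*\gamma_\eta$. We may therefore assume that $F$ is smooth and that, for the relevant values of $m$, each derivative has a deterministic bound. This justifies all differentiations below.

**A formula for $u$.** Put
$$a_k(v)=\mathbb E_G\nabla^kF(\sqrt vG),\qquad Q_\tau=\tau\sum_{i\le N}\phi(\theta_i)^2,\qquad Q_0=\mathbb E\phi^2.$$
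For independent copies $\theta_i'$, put $\Pi_k=\prod_{i\le k}\phi(\theta_i')$ and $S_k=\sum_{i\le k}\phi(\theta_i')^2$. For distinct indices, Gaussian integration by parts gives
$$\mathbb E_\xi\big[\xi_{i_1}\otimes\dots\otimes\xi_{i_k}\,F(Z_\tau(\phi))\big]=\tau^{k/2}\phi(\theta_{i_1})\cdots\phi(\theta_{i_k})\,a_k(Q_\tau).$$
By (F3),
$$u(\tau)=\sum_k\frac1{\sqrt{k!}}\,\mathbb E\big[\Pi_k\,\langle g_k(\theta_1',\dots,\theta_k'),\,a_k(Q_\tau+\tau S_k)\rangle\big].\tag{9}$$
By (F2), this formula also holds at $\tau=0$. The variable $Q_\tau$ has mean $Q_0$ and variance $\tau\mathbb E\phi^4$, so $u$ is continuous at $0$.

**Differentiation in $\tau$.** Let $\chi$ be smooth on $[0,\infty)$ and bounded together with all its derivatives. Fix $S\ge0$, and write $V=Q_\tau+\tau S$ and $\zeta=\phi(\theta)^2$ for an independent $\theta$. Differentiating both the argument of $\chi$ and the Poisson probabilities gives
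$$\frac d{d\tau}\mathbb E\chi(V)=S\,\mathbb E\chi'(V)+\frac1\tau\mathbb E[Q_\tau\chi'(V)]-\frac1{\tau^2}\mathbb E[\chi(V+\tau\zeta)-\chi(V)].$$
By (F3), $\mathbb E[Q_\tau\chi'(V)]=\mathbb E[\zeta\chi'(V+\tau\zeta)]$. The last two terms therefore add up to $\mathbb E\,\zeta^2\int_0^1t\chi''(V+t\tau\zeta)\,dt$. Thus
$$\frac d{d\tau}\mathbb E\chi(Q_\tau+\tau S)=S\,\mathbb E\chi'(Q_\tau+\tau S)+\kappa\,\mathbb E\chi''(Q_\tau+\tau(S+Y)).$$
Here $\kappa=\mathbb E\zeta^2/2\le A^4$, and $Y\in[0,A^2]$ is an independent variable whose law does not depend on $\tau$, $S$ or $\chi$.

Both terms on the right have the original form, so the identity can be iterated. During $p$ steps the shift never exceeds $S+pA^2$. Let $\bar Y_l$ be a sum of $l$ independent copies of $Y$. We get
$$\Big|\frac{d^p}{d\tau^p}\mathbb E\chi(Q_\tau+\tau S)\Big|\le\sum_{l=0}^p\binom pl(S+pA^2)^{p-l}A^{4l}\;\mathbb E\big|\chi^{(p+l)}(Q_\tau+\tau S+\tau\bar Y_l)\big|.$$
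Apply this in (9), conditionally on $U$ and the $\theta'_i$. Since $S_k\le kA^2$, the Cauchy–Schwarz inequality gives
$$|u^{(p)}(\tau)|\le\|g\|_2\sum_{l=0}^p\binom plA^{2(p+l)}\sqrt{D_l},\tag{10}$$
where
$$D_l=\sum_k\frac{(k+p)^{2(p-l)}}{k!}\,\mathbb E\Big[\Pi_k^2\,\big|a_k^{(p+l)}(Q_\tau+\tau S_k+\tau\bar Y_l)\big|^2\Big].$$

**Summing over $k$.** Let $0<\tau\le\frac1{4p}$. Write $c=2(p-l)$, $j=p+l$, and now $V=Q_\tau+\tau\bar Y_l$. Read (F3) from right to left, and use $\tau^k\sum^{\ne}\phi(\theta_{i_1})^2\cdots\phi(\theta_{i_k})^2\le Q_\tau^k\le V^k$. This gives
$$D_l\le\mathbb E\sum_k\frac{(k+p)^cV^k}{k!}\,|a_k^{(j)}(V)|^2.$$
Since $c\le2p$, Vandermonde's identity yields
$$(k+p)^c\le(k+3p)_c\le\sum_{i=0}^c\binom ci(3p)^{c-i}(k)_i.$$
The heat equation gives $a_k^{(j)}(v)=2^{-j}\mathbb E_G\nabla^k\Delta^jF(\sqrt vG)$. Applying (F1) to $\nabla^i\Delta^jF$, we find
$$\sum_k\frac{(k)_iv^k}{k!}|a_k^{(j)}(v)|^2=v^i\,\mathbb E_G|2^{-j}\nabla^i\Delta^jF(\sqrt vG)|^2.$$
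Here $1\le i+2j\le c+2j=4p$, and $V$ is independent of $U$. Regularity therefore implies
$$D_l\le M^{4j}\,\mathbb E(3p+M^2V)^c.$$
By (F4), $\|V\|_{2p}\le A^2(1+2p\tau)+p\tau A^2\le2A^2$. Also $3p\le A^2M^2$, so $\sqrt{D_l}\le M^{4p}(3A^2)^{p-l}$. Substituting in (10),
$$|u^{(p)}(\tau)|\le\|g\|_2\,(4A^4M^4)^p.$$

The sum $\sum_j\beta_ju(t_j)$ is the value at $0$ of the polynomial that interpolates $u$ at the nodes $t_j$. Lagrange's remainder formula requires only continuity of $u$ at the endpoint $0$, and it completes the proof. ∎

## C Proof of Theorem 3

**Lemma 1.** *Let $\rho,t>0$ and $t_j=t(1+j^2/\rho)$ for $0\le j<p$. Then $\sum_j|\beta_j|\le e^{5\rho}$.*

*Proof.* Put $P=p-1$. We have $\beta_j=\prod_{i\ne j}\frac{\rho+i^2}{i^2-j^2}$, so $\beta_0=\prod_{i=1}^P(1+\rho/i^2)\le e^{\pi^2\rho/6}$. For $j\ge1$,
$$|\beta_j|\le\frac{\rho\beta_0}{j^2}\prod_{\substack{1\le i\le P\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{\rho\beta_0}{j^2}\cdot\frac{2(P!)^2}{(P-j)!\,(P+j)!}\le\frac{2\rho\beta_0}{j^2}.$$
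Hence $\sum_j|\beta_j|\le e^{\pi^2\rho/6}(1+\pi^2\rho/3)\le e^{5\rho}$. ∎

*Proof of Theorem 3.* Normalize $\|f\|_{\mathcal H}=1$, and put $\varepsilon_h=(C^{L-h}p^5/(\delta n_h))^p$. By (2), $|f|\le A$. If some $\varepsilon_h\ge A$, zero output weights suffice. We therefore assume that all $\varepsilon_h<A$.

**Transfer of the coefficient.** Fix $\tau_1,\dots,\tau_{L-1}$. Let $U_h$ consist of the widths and weights of $F_h$, and let $\theta^{(h)}_1,\dots,\theta^{(h)}_{N_h}$ be i.i.d. in $\Theta_h$. We construct functions $g^{(h)}$ of these variables, starting with $g^{(L)}=g(\theta_1^{(L)})$ from (2).

For $h=L-1,\dots,1$, apply the isometry of Theorem 2 with $U=U_{h+1}$, $m=N_{h+1}$, $\Theta=\Theta_h$ and $X_i=\theta_i^{(h+1)}$. Identify $N$ with $N_h$, the points $\theta_i$ with $\theta_i^{(h)}$, and the vectors $\sqrt{\tau_h}\,\xi_i$ with the columns of $W^{(h+1)}$. Set $g^{(h)}=J_{\tau_h}g^{(h+1)}$, so that $\|g^{(h)}\|_2=1$. Define
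$$f_h(x;\tau_h,\dots,\tau_{L-1})=\mathbb E\Big[g^{(h)}F_h\big(z_h(x,\theta_1^{(h)}),\dots,z_h(x,\theta_{N_h}^{(h)})\big)\Big].$$
Then $f_L=f$. The function $f_1$ is the expectation of $g^{(1)}$ times a Poisson block whose first matrix has rows $\theta_i^{(1)}$. For $F=F_{h+1}$ and $\phi=\phi_h(x,\cdot)$, the function $u$ of Theorem 2 satisfies
$$u(0)=f_{h+1}(x;\tau_{h+1},\dots,\tau_{L-1}),\qquad u(\tau_h)=f_h(x;\tau_h,\dots,\tau_{L-1}).$$

**Extrapolation.** Choose
$$\rho_h=\frac{\delta}{10\cdot2^{L-h}},\qquad t_{h,j}=\frac4{n_h}\Big(1+\frac{j^2}{\rho_h}\Big)\le\frac{40\cdot2^{L-h}(j+1)^2}{\delta n_h}\qquad(0\le j<p).$$
The assumption $\varepsilon_h<A$ gives $\delta n_h\ge C^{L-h}p^5/A$, and hence $t_{h,j}\le\frac1{4p}$. Let $\beta_{h,j}$ be the corresponding weights, and put $\Lambda_h=\sum_j|\beta_{h,j}|\ge1$. By Lemma 1,
$$\Lambda:=\prod_h\Lambda_h\le e^{\delta/2}\le1+\delta.$$
If $p=1$, then $\Lambda=1$.

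Let each of $\tau_{h+1},\dots,\tau_{L-1}$ be one of the nodes for its layer. By Theorem 1, Theorem 2 applies with $M=4p(20A)^{L-h}$. For every $x$,
$$\Big|u(0)-\sum_j\beta_{h,j}u(t_{h,j})\Big|\le\Big(1024A^4p^4(20A)^{4(L-h)}\cdot\frac{40\cdot2^{L-h}p}{\delta n_h}\Big)^p\le\frac{\varepsilon_h}{10}.\tag{11}$$
Put $\bar f_L=f$ and
$$\bar f_h(x)=\sum_{j_h,\dots,j_{L-1}}\Big(\prod_{l=h}^{L-1}\beta_{l,j_l}\Big)f_h(x;t_{h,j_h},\dots,t_{L-1,j_{L-1}}).$$
By (11), $|\bar f_h-\bar f_{h+1}|\le\Lambda\varepsilon_h/10$. Therefore $|f-\bar f_1|\le\frac15\sum_h\varepsilon_h$ everywhere on $\Omega$.

**Sampling.** Draw the indices $j_h$ independently, with probabilities $|\beta_{h,j}|/\Lambda_h$. Then draw a Poisson block $B$ with $\tau_h=t_{h,j_h}$, and put $\bar g=\Lambda\,g^{(1)}\prod_h\operatorname{sign}\beta_{h,j_h}$. We have $\mathbb E[\bar gB(x)]=\bar f_1(x)$ and $\|\bar g\|_2=\Lambda$.

Let $\mathcal E$ be the event that $N_h\le n_h$ for all $h$. On $\mathcal E$, add neurons with zero incoming and outgoing weights to reach the widths $n_h$; this does not change the function. Off $\mathcal E$, replace $B$ by the block of widths $n_h$ with zero matrices. This defines the distribution in the theorem, and it depends on neither $f$ nor $\mu$.

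Each $N_h$ is a mixture of Poisson variables with means at most $n_h/4$. Thus $\mathbb P(N_h>n_h)\le e^{-n_h}\mathbb Ee^{N_h}\le e^{-n_h/2}$. By Cauchy–Schwarz, discarding the complement of $\mathcal E$ changes the expectation by at most
$$2A\sum_he^{-n_h/4}\le2A\sum_h(4p/n_h)^p\le\tfrac12\sum_h\varepsilon_h.$$

Let $\tilde f$ be the average of $T$ independent copies of $\bar g1_{\mathcal E}B$. At every $x\in\Omega$ its bias is at most $\sum_h\varepsilon_h$, and its variance is at most $\Lambda^2\|\sigma\|_\infty^2/T$. Integrating over $\mu$ proves (4). ∎

## D Proof of Theorem 4

Use the construction of Appendix C with $p=\lceil s/4\rceil$, $\delta=1$ and $A=\max(1,\|\sigma\|_\infty)$. Implied constants depend on $\sigma$, $s$, $L$ and the order of the moment considered. After enlarging $C'$, we may assume that every $n_h$ is large enough for all nodes to be at most $\frac1{4p}$. It suffices to bound the left side of (11) by $O(n_h^{-s/4})$.

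The derivatives of $\sigma$ up to order $s$ are essentially bounded, by the Landau–Kolmogorov inequality. Fix a smooth compactly supported function with integral $1$ and vanishing moments of orders $1,\dots,s-1$. Convolving $\sigma$ with it at scale $\eta\le1$ gives a smooth $\sigma_\eta$ with
$$\|\sigma-\sigma_\eta\|_\infty=O(\eta^s),\qquad\|\sigma_\eta^{(k)}\|_\infty=O(\eta^{-(k-s)_+})\quad(0\le k\le4p).$$
Let $F^\eta$ be $F=F_{h+1}$ with the same weights and activation $\sigma_\eta$. We keep $\phi$ and $g^{(h+1)}$ unchanged, and put $\tau_L=1$.

Feed both networks with $\sqrt vG$, and let $e_l=\mathbb E\,\tau_l\sum_i(\alpha_{l,i}-\alpha_{l,i}^\eta)^2$. Then $e_{h+1}=O(\eta^{2s})$ and $e_{l+1}\le O(\eta^{2s})+2\,\mathrm{Lip}(\sigma)^2e_l$. Hence $\|(F-F^\eta)(\sqrt vG)\|_2=O(\eta^s)$, uniformly in $v$. Given $U$, the vector $Z_\tau(\phi)$ has the law of $\sqrt{Q_\tau}\,G$. Replacing $F$ by $F^\eta$ therefore changes each $u(\tau)$, $\tau\ge0$, by $O(\eta^s)$.

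Next, feed $F^\eta$ with the random line of Appendix A. We claim that for every finite $b$ and $1\le j\le4p$,
$$\Big\|\Big(\tau_l\sum_i[\alpha_{l,i}^\eta]_j^2\Big)^{1/2}\Big\|_b=O(\eta^{-(j-s)_+}).$$
We argue by induction on $l$. The preceding layer, or the input line when $l=h+1$, gives this bound for all moments of the conditionally Gaussian variables $[z]_j$. The function $y\mapsto(y-s+1)_+$ is superadditive on $[0,\infty)$, and in (5) we have $(k-1)+\sum_i(j_i-1)=j-1$. Hence
$$(k-s)_++\sum_{i=1}^k(j_i-s)_+\le(j-s)_+.$$
Now (5) and Hölder's inequality give the bound for all moments of a single $[\alpha^\eta]_j$. Convexity and the bounded moments of $\tau_lN_l$ give it for the sum, proving the claim.

By (8), the function $\eta^{4p-s}F^\eta$ is $(p,M)$-regular with $4p\le M=O(1)$. Theorem 2 thus bounds the left side of (11) by $O(\eta^s+\eta^{s-4p}n_h^{-p})$. Take $\eta=n_h^{-1/4}$. ∎

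## E Proofs of Theorems 5 and 6

Let $I=[v_0,v_1]$ with $0<v_0<v_1$, and write $\mathbb E_v$ for the uniform average over $I$. Let $\mu_d$ be the law of $\sqrt v\,\omega$, where $v$ is uniform on $I$ and $\omega$ is uniform on $\mathbb S^{d-1}$. Its support is a compact shell. For a continuous $\psi:I\to\mathbb R$, put
$$E_d(n,T)=\inf\Big\|\psi(|x|^2)-\sum_{i=1}^TH_i(W_ix)\Big\|_{L_2(\mu_d)},$$
where the infimum is over all $W_i\in\mathbb R^{n\times d}$ and all continuous $H_i$.

**Lemma 2.** *Let $\varepsilon>\liminf_{d\to\infty}E_d(n,T)$. There are a function $e\ge0$ on $I$, and a holomorphic function $b$ on $\{|z-v_1|<v_1\}$ that is real on $I$, such that*
$$\mathbb E_v\big[e^2+(b-\psi)^2\big]\le\varepsilon^2,\qquad\frac{|b^{(j)}(v)|}{j!}\le\frac{e(v)}{v^j}\sqrt{T\binom{n+j-1}j}$$
*for all $j\ge1$ and $v\in[v_0,v_1)$.*

*Proof.* Along a sequence $d\to\infty$, choose approximants with error at most $\varepsilon$. Put $N=nT$. By rotation invariance we may write them as $u_d(y)$, where $y=\sqrt d\,(x_1,\dots,x_N)$.

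Given $v$, the density of $y$ is proportional to $(1-|y|^2/(dv))_+^{(d-N-2)/2}$. It converges to $\gamma_v(y)$, uniformly for $v\in I$ and bounded $y$. So $(u_d)$ is bounded in $L_2$ of every ball, and a subsequence converges weakly on every ball to some $u$. Lower semicontinuity gives
$$\mathbb E_v\int(u-\psi(v))^2\gamma_v\le\varepsilon^2.$$
In particular, $u\in L_2(\gamma_v)$ for all $0<v<v_1$.

Put $b(z)=\int u\gamma_z$ and $e(v)^2=\mathrm{Var}\,u(\sqrt vG)$. The first inequality of the lemma follows. By Cauchy–Schwarz, the integral defining $b$ converges locally uniformly where $\mathrm{Re}(1/z)>1/(2v_1)$, which is the stated disc.

For $\chi\in C_c^\infty(\mathbb R^N)$, regard the symmetric tensor $\int u_d\nabla^{2j}\chi$ as an operator on $(\mathbb R^N)^{\otimes j}$. Each of the $T$ summands of $u_d$ depends only on the projection onto a subspace $V$ of dimension at most $n$. Its tensor vanishes when contracted with a vector in $V^\perp$, so its range lies in the symmetric power $\mathrm{Sym}^jV$. Therefore
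$$\operatorname{rank}\int u_d\,\nabla^{2j}\chi\le T\binom{n+j-1}j.$$
Rank bounds are preserved under limits. Let $d\to\infty$, and then let $\chi$ tend to $\gamma_v$ through smooth cutoffs. The same bound holds for $M_j=\int u\nabla^{2j}\gamma_v$.

The heat equation gives $b^{(j)}(v)=2^{-j}\operatorname{tr}M_j$. By (F1),
$$|M_j|\le e(v)v^{-j}\sqrt{(2j)!}\le e(v)v^{-j}2^jj!.$$
The inequality $|\operatorname{tr}M_j|\le\sqrt{\operatorname{rank}M_j}\,|M_j|$ finishes the proof. ∎

*Proof of Theorem 5.* The kernel has the form $\Sigma^{(L)}(x,y)=k(x^\top y,|x|,|y|)$, where $k$ is continuous and independent of the dimension. For real $t,s$, define
$$\psi_{t,s}(|x'|^2)=\Sigma^{(L)}((t,x'),(s,0)).$$
We first show that one of these functions is nonconstant.

If none is, then $k$ does not depend on its second argument. By symmetry it does not depend on its third, so $\Sigma^{(L)}(x,y)=k(x^\top y)$. For a unit vector $e$ and any real $c$,
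$$|k(c)-k(0)|=\big|\Sigma^{(L)}(ce/\eta,\eta e)-\Sigma^{(L)}(ce/\eta,0)\big|\le\|\sigma\|_\infty\|\phi_L(\eta e,\cdot)-\phi_L(0,\cdot)\|_2.$$
The right side tends to $0$ with $\eta$, so the kernel is constant.

On the other hand, its Gram matrix at two orthonormal vectors is nonsingular, by induction on the layer. Indeed, if $(z,z')$ has a positive density on $\mathbb R^2$, then $\sigma(z)$ and $\sigma(z')$ are linearly independent, since $\sigma$ is continuous and nonconstant. This is a contradiction.

Fix $t,s$ and an interval $I$ on which $\psi=\psi_{t,s}/\|\sigma\|_\infty$ is nonconstant. Take $\mu=\delta_t\otimes\mu_{d-1}$, and let $f$ be the restriction of $\Sigma^{(L)}(\cdot,(s,0))/\|\sigma\|_\infty$ to its support. Then $\|f\|_{\mathcal H}\le1$. On this support, $H(Wx)$ is a continuous function of $N$ linear forms in $x'$.

Apply Lemma 2 with $T=1$, $n=N$ and $j=1$. It gives $|b'|\le e\sqrt N/v_0$, so the oscillation of $b$ on $I$ is at most $(v_1/v_0-1)\sqrt N\varepsilon$. The standard deviation of $\psi$ on $I$ is positive, and it is at most $\varepsilon$ plus this oscillation. Hence $\liminf_dE_d(N,1)\ge c_0N^{-1/2}$ for some $c_0>0$. The theorem follows with $c=c_0/2$. ∎

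*Proof of Theorem 6.* Let $f(x)=\mathbb E\,\phi_2(x,\theta)$. This corresponds to the coefficient $g=1$, so $\|f\|_{\mathcal H}\le1$. Gaussian integration gives $\Sigma^{(1)}(x,x)=q(|x|^2)$ and $f(x)=\psi(|x|^2)$, where
$$q(v)=\frac{105\lambda^2v^4}{(1+2v)^{9/2}},\qquad\psi=\frac{3\lambda q^2}{(1+q)^{5/2}}.$$
The function $q$ is holomorphic in the right half-plane. Choose $r>0$ so that $z_*=re^{i\pi/3}$ satisfies $\arg(1+2z_*)=2\pi/27$. Then $\arg q(z_*)=4\pi/3-\pi/3=\pi$, and we choose $\lambda>0$ so that $q(z_*)=-1$.

Let $I=[2r,3r]$, $\mu=\mu_d$ and $D=\{|z-2r|<1.9r\}$. The disc $D$ contains both $I$ and $z_*$. Below, $K$ denotes constants independent of $n_1$, $T$ and $\varepsilon$.

Suppose that $\liminf_dE_d(n_1,T)<\varepsilon\le1$; if there is no such $\varepsilon$, we are done. Apply Lemma 2, and pick $v\in[2r,3r)$ with $e(v)^2+(b(v)-\psi(v))^2\le\varepsilon^2$. On $\overline D$ we have $|z-v|\le v-0.1r\le\frac{29}{30}v$. Expand $b$ at $v$, and use $\sum_{j\ge0}\binom{n_1+j-1}j(\frac{29}{30})^j=30^{n_1}$. This gives
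$$\sup_{\overline D}|b|\le K\Gamma,\qquad\Gamma:=1+30^{n_1}\sqrt T\,\varepsilon.$$

Define the holomorphic function
$$\Xi(z)=\int_{2r}^z\big((1+q)^5b^2-9\lambda^2q^4\big).$$
On $I$ the integrand equals $(1+q)^5(b^2-\psi^2)$, so $|\Xi|\le K\varepsilon$ there, by Cauchy–Schwarz. On $\overline D$ we have $|\Xi|\le K\Gamma^2$. The two-constants theorem (Ransford, 1995, Section 4.3) then gives
$$|\Xi(z)|\le(K\varepsilon)^{\omega(z)}(K\Gamma^2)^{1-\omega(z)},$$
where $\omega(z)$ is the harmonic measure of $I$ in $D\setminus I$.

On a fixed small circle around $z_*$, the function $\omega$ is at least some constant $\nu>0$. Thus $|\Xi|\le K\varepsilon^\nu\Gamma^2$ on this circle. But $\Xi'(z_*)=-9\lambda^2$, so Cauchy's estimate gives
$$1\le K\varepsilon^\nu\big(1+900^{n_1}T\varepsilon^2\big).$$
One of the two terms on the right is at least $1/2$. In either case $\varepsilon\ge c_0(900^{n_1}T)^{-1/(2+\nu)}$ for a constant $c_0>0$, so the same bound holds for $\liminf_dE_d(n_1,T)$. Every block is a continuous function of $n_1$ linear forms, and the theorem follows with $c=c_0/2$. ∎
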